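\documentclass{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\makeatletter
\renewcommand{\paragraph}{\@startsection{paragraph}{4}{\z@}{1ex}{-0.8em}{\normalsize\itshape}}
\makeatother

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\alg}{\mathrm{ALG}}
\newcommand{\lb}{\mathrm{LB}}
\newcommand{\opt}{\mathrm{OPT}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Short Proofs of Near-Optimality for PQ in the Extended Zador Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper simplifies the analysis of Gaussian Product Quantization (PQ) by Liberty, Padaki, and Ingber.
It gives
(i) a short proof of their second-order packing bound, in which one coordinate-wise inequality replaces the segment bound and the cancellation lemma;
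(ii) a proof of their theorem that SVD is the best rotation for PQ, using neither majorization nor concavity;
and
(iii) an extension of the packing bound from $C \le 8$ to every bit budget $C$, with the best possible constant.
The proofs are self-contained and need only calculus and the spectral theorem.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Product Quantization (PQ)~\citep{jegou2011} is a standard way to compress vectors for nearest neighbor search.
It splits the coordinates into segments and stores, for each segment, the index of the nearest of $k$ centers.
Its error depends on the rotation applied to the data and on the choice of segments.

Both choices have a long history for Gaussian data.
Transform coding~\citep{huang1963} rotates to the eigenbasis of the covariance and divides a bit budget among scalar quantizers.
\citet{goyal2000} show that this rotation is optimal at every rate, but they too treat only scalar quantizers.
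Parametric OPQ~\citep{ge2014} uses the same rotation for vector quantizers and balances the eigenvalues across segments of equal width.
\citet{liberty2026}, henceforth LPI, allow arbitrary widths.
They prove that the eigenbasis (the SVD rotation) is optimal for exact Gaussian $k$-means (their Theorem~1).
They then introduce the Extended Zador (EZ) cost model and the EZPQ algorithm, which allocates bits globally and packs the allocations into segments.
Their main guarantee (their Theorem~5) states that the excess cost of EZPQ is of second order in the packing discrepancies.
We know of no other proof of either theorem.

In this paper, we give simpler proofs of both.
We first obtain the optimality of SVD from a single derivative (Section~\ref{sec:rotation}) and recall the EZ model (Section~\ref{sec:ez}).
We then prove the packing bound (Section~\ref{sec:packing}).
LPI control the \emph{ratio} by which the cost of each segment changes.
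This leads them to share its discrepancy unequally among its coordinates, to track harmonic means, and to reweight the segments so that the linear terms cancel.
We share the discrepancy equally and control the \emph{difference} instead.
Taking $t$ bits from a coordinate costs at most $\lambda(4^t-1)$, with one $\lambda$ common to all the coordinates that change.
The theorem follows by summing.
Appendix~\ref{app:tight} shows that the resulting constant is optimal.

\subsection{Problem Definition and Setup}
\label{sec:setup}

We follow the notation of LPI.
The data is $X \sim \mathcal{N}(\mu,\Sigma)$ in $\R^d$, where $\Sigma = U\,\mathrm{diag}(\sigma_1^2,\dots,\sigma_d^2)\,U^\top \succ 0$ and $U \in O(d)$.
A solution consists of a rotation $R \in O(d)$ and a family $G$ of $m$ disjoint segments $g \subseteq [d]$, of widths $d_g = |g|$.
Each segment has $C$ bits, that is, $k = 2^C$ centers.
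The remaining coordinates form the set $g_0$ and are not quantized.

\paragraph{The objective:}
Let $\tilde\Sigma = R\Sigma R^\top$ be the covariance of $R(X-\mu)$ and let $\tilde\Sigma_g$ be its principal block on $g$. Set
\begin{equation}
\label{eq:cost}
\cost(R,G) \;=\; \sum_{g\in G} K(\tilde\Sigma_g) + \sum_{j\in g_0}\tilde\Sigma_{jj},
\qquad
\opt \;=\; \min_{R \in O(d)}\,\min_G\, \cost(R,G).
\end{equation}
For exact $k$-means, $K(M)$ is the infimum of $\E\|y-q(y)\|^2$, with $y\sim\mathcal{N}(0,M)$, over measurable maps $q$ that take at most $k$ values.

\section{SVD is Optimal, without Majorization}
\label{sec:rotation}

Once the relative error of every coordinate is fixed, the total error is a weighted sum of variances.
If two coordinates with different weights are correlated, a small turn in their plane lowers this sum.

\begin{lemma}[Weighted Variances]
\label{lem:weights}
For every $w\in\R^d$ and every $R\in O(d)$ with rows $r_1,\dots,r_d$, some permutation $\pi$ of $[d]$ satisfies
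$\sum_j w_j\,\sigma_{\pi(j)}^2 \le \sum_j w_j\, r_j^\top\Sigma r_j$.
\end{lemma}

\begin{proof}
There are finitely many permutations, so by continuity we may take the $w_j$ to be distinct.
Since $O(d)$ is compact, it suffices to treat an $R$ that minimizes the right side.
For $i \ne j$, replace $(r_i,r_j)$ by $(r_i\cos\theta + r_j\sin\theta,\; r_j\cos\theta - r_i\sin\theta)$.
The derivative of the right side at $\theta=0$ is $2(w_i-w_j)\,r_i^\top\Sigma r_j$, and it must vanish.
Hence $R\Sigma R^\top$ is diagonal, and its diagonal lists the $\sigma_j^2$ in some order.
\end{proof}

\begin{theorem}[SVD Optimality; Theorem~1 of LPI]
\label{thm:svd}
For exact $k$-means, $\opt = \min_G \cost(U^\top,G)$.
\end{theorem}

\begin{proof}
Fix $R$ and $G$.
Rotating inside a segment does not change the cost, so assume that every block $\tilde\Sigma_g$ is diagonal.
Let $x = R(X-\mu)$ and $s_j^2=\tilde\Sigma_{jj}$.
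Choose any $k$-point quantizer on each segment, let $\hat x$ be the output (zero on $g_0$), and put $w_j = \E(x_j-\hat x_j)^2/s_j^2$.
Take $\pi$ from Lemma~\ref{lem:weights} and multiply both $x_j$ and $\hat x_j$ by $\sigma_{\pi(j)}/s_j$.
Now $x_g$ has the law of the segment $\pi(g)$ of $U^\top(X-\mu)$, and $\hat x_g$ is still a function of $x_g$ with at most $k$ values. Therefore
\[
\min_{G'}\,\cost(U^\top,G') \;\le\; \sum_j w_j\,\sigma_{\pi(j)}^2 \;\le\; \sum_j w_j\,s_j^2 .
\]
The right side is the error of the chosen quantizers, and its infimum is $\cost(R,G)$.
\end{proof}

Rescaling a fixed quantizer is an idea of \citet{goyal2000} that LPI also use.
LPI deduce from it that the cost is concave in the variances, and then apply the Schur-Horn theorem and an extreme point argument.
Lemma~\ref{lem:weights} takes the place of these three steps.
It is a classical trace inequality, and the critical point computation that proves it appears in \citet{brockett1991}.

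\section{The Extended Zador (EZ) Model}
\label{sec:ez}

The EZ model is specified by an effective bit rate $\varphi\colon[0,C]\to\R$.
We assume that
\begin{equation}
\label{eq:phi}
\varphi \text{ is convex and differentiable},\qquad \varphi(0)=0,\qquad 0<\varphi'\le 1 .
\end{equation}
LPI also bound $\varphi''$ from above, which we do not need.
A coordinate that receives $\beta$ bits has relative error $4^{-\varphi(\beta)}$, and a block $M$ with eigenvalues $s_j^2$ costs
\begin{equation}
\label{eq:ez}
K(M) \;=\; \min\Big\{\sum_j s_j^2\,4^{-\varphi(\beta_j)} \;:\; \beta\ge 0,\ \sum_j\beta_j\le C\Big\}.
\end{equation}
In what follows, $\cost$ and $\opt$ are given by~\eqref{eq:cost} with this $K$.
As in LPI, the packing guarantee is a statement about this model and not about exact $k$-means.

\section{EZPQ: Bit Packing with Equal Shares}
\label{sec:packing}

EZPQ works in the SVD basis.
It divides all $mC$ bits among the coordinates and then packs the coordinates into $m\le d$ segments.
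Sections~\ref{sec:lb} and~\ref{sec:facts} define these two steps and reprove the basic facts about them, which are due to LPI.
Section~\ref{sec:bound} contains the new argument.

\subsection{The Lower Bound and its Bit Allocation}
\label{sec:lb}

Write $D_j(\beta)=\sigma_j^2\,4^{-\varphi(\beta)}$ and define
\begin{equation}
\label{eq:lb}
\lb \;=\; \min\Big\{\sum_{j=1}^d D_j(b_j) \;:\; b\in[0,C]^d,\ \sum_{j=1}^d b_j\le mC\Big\}.
\end{equation}
Then $\lb\le\opt$.
Indeed, take any $R$ and $G$, diagonalize the blocks, and collect the minimizers of~\eqref{eq:ez} in a vector $\beta$ that is zero on $g_0$.
Every permutation of $\beta$ is feasible in~\eqref{eq:lb}, so Lemma~\ref{lem:weights} gives
$\cost(R,G)=\sum_j 4^{-\varphi(\beta_j)}\tilde\Sigma_{jj}\ge\sum_j 4^{-\varphi(\beta_j)}\sigma_{\pi(j)}^2\ge\lb$.

Fix a minimizer $b$ of~\eqref{eq:lb}.
It spends all $mC$ bits, because each $D_j$ is strictly decreasing and $m\le d$.
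Let $A=\{j: b_j>0\}$ be the active set, let $d'=|A|$, and let $\lambda=\min_{j\in A}D_j(b_j)\varphi'(b_j)$. Then
\begin{equation}
\label{eq:slopes}
\lambda d'\le\lb,
\qquad\text{and}\qquad
D_j(b_j)\,\varphi'(b_j)=\lambda \ \text{ whenever } 0<b_j<C .
\end{equation}
The first claim follows from $\varphi'\le1$.
For the second, note that $-D_j'=(\ln 4)D_j\varphi'$.
If $D_j(b_j)\varphi'(b_j)>\lambda$, then moving a little rate to $j$ from a coordinate that attains $\lambda$ would improve $b$.

\subsection{Locally Optimal Packings}
\label{sec:facts}

A \emph{packing} $G$ distributes $A$ among $m$ segments, and its cost is $\alg=\cost(U^\top,G)$.
The \emph{discrepancy} of a segment is $\delta_g=\sum_{j\in g}b_j-C$, so $\sum_g\delta_g=0$.
The packing is \emph{locally optimal} if $\delta_g-\delta_{g'}\le b_j$ for all segments $g,g'$ and all $j\in g$.
In words, moving one coordinate never lowers the larger of the two loads involved.

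In such a packing, $\delta_g<b_j$ for all $j\in g$.
This is clear if $\delta_g\le0$, and otherwise follows by choosing $g'$ with $\delta_{g'}<0$.
Also, no segment $g'$ is empty, since then $\delta_{g'}=-C$ and some $g$ with $\delta_g>0$ would have $\delta_g-\delta_{g'}>C$.
Give each $j\in g$ the \emph{equal share} $t_j=\delta_g/d_g$. Then
\begin{equation}
\label{eq:shares}
\sum_{j\in A}t_j=0,
\qquad
t_j<b_j/2,
\qquad\text{and}\qquad
t_j=0 \ \text{ whenever } b_j=C .
\end{equation}
The first claim restates $\sum_g\delta_g=0$.
The second holds because $\delta_g>0$ forces $d_g\ge2$.
For the third, any other $i\in g$ would have $b_i\le\delta_g$, so $g=\{j\}$ and $\delta_g=0$.

\subsection{Bounding the Packing Error}
\label{sec:bound}

Subtracting the shares returns every segment to its budget.
We charge each coordinate for its own share, and the linear parts of the charges sum to zero.
To name the remainder, write Taylor's formula as
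\begin{equation}
\label{eq:taylor}
4^t-1 \;=\; t\ln4+\kappa(t)\,t^2,
\qquad
\kappa(t)=(\ln4)^2\int_0^1(1-u)\,4^{ut}\,du .
\end{equation}
The integral shows that $\kappa$ is positive and increasing on $\R$.

\begin{theorem}[Packing Bound]
\label{thm:packing}
For every $C>0$, every locally optimal packing satisfies
\begin{equation}
\label{eq:main}
\frac{\alg}{\lb}
\;\le\; \frac1{d'}\sum_{g\in G} d_g\,4^{\delta_g/d_g}
\;\le\; 1+\frac{\kappa(C/2)}{d'}\sum_{g\in G}\frac{\delta_g^2}{d_g}.
\end{equation}
\end{theorem}

For $C\le8$ we have $\kappa(C/2)\le\kappa(4)=(255-4\ln4)/16<16$.
So Theorem~\ref{thm:packing} contains Theorem~5 of LPI, which is the outer inequality for $C\le8$ with the constant $16$.

\begin{proof}
Let $j\in A$ and $p=\varphi'(b_j)\in(0,1]$.
By~\eqref{eq:shares}, the rates $b_i-t_i$ are positive, and they sum to $C$ in each segment.
They are therefore feasible in~\eqref{eq:ez}. Moreover,
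\begin{equation}
\label{eq:key}
D_j(b_j-t_j)-D_j(b_j)
\;\le\; D_j(b_j)\,(4^{p\,t_j}-1)
\;\le\; D_j(b_j)\,p\,(4^{t_j}-1)
\;=\; \lambda\,(4^{t_j}-1).
\end{equation}
The first step is the tangent bound $\varphi(b_j-t_j)\ge\varphi(b_j)-p\,t_j$.
The second is $4^{pt}\le(1-p)+p\,4^t$, which holds for all real $t$ by convexity.
The third is~\eqref{eq:slopes} if $b_j<C$, and reads $0=0$ if $b_j=C$.

Coordinates outside $A$ contribute $\sigma_j^2$ to both $\alg$ and $\lb$.
Summing~\eqref{eq:key} thus gives $\alg-\lb\le\lambda S$, where $S=\sum_{j\in A}(4^{t_j}-1)$.
Since $\sum_j t_j=0$ and $t_j<C/2$, formula~\eqref{eq:taylor} gives
\[
S\;=\;\sum_{j\in A}\kappa(t_j)\,t_j^2\;\le\;\kappa(C/2)\sum_{g\in G}\frac{\delta_g^2}{d_g},
\]
and in particular $S\ge0$.
Now $\lambda\le\lb/d'$ yields $\alg/\lb\le1+S/d'$, and $1+S/d'$ is the middle term of~\eqref{eq:main}.
\end{proof}

\paragraph{Relation to earlier proofs:}
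Perturbing $b$ to a feasible allocation and applying the tangent bound are ideas of LPI.
Their shares are proportional to $1/\varphi'(b_j)$, so that one factor bounds the change in all the distortions of a segment.
This factor involves the harmonic mean of $\varphi'$ on the segment (their Lemma~3).
They then weight each segment by its part of $\lb$ and show that the weights undo the harmonic means to first order (their Lemma~4).
Line~\eqref{eq:key} replaces both lemmas.
The harmonic means give LPI an intermediate estimate that can be finer on a given instance, but their theorem does not retain them.

\paragraph{Meaning of the bound:}
Suppose that $\varphi(\beta)=\beta$ and that all $b_j$ lie in $(0,C)$.
Then the middle term of~\eqref{eq:main} is the exact loss (Appendix~\ref{app:tight}).
It is the familiar ratio of an arithmetic to a geometric mean from transform coding~\citep{huang1963}, which also underlies the analyses of integer bit allocation~\citep{farber2006} and Parametric OPQ~\citep{ge2014}.
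Theorem~\ref{thm:packing} says that this classical formula remains an upper bound for every $\varphi$ satisfying~\eqref{eq:phi}.

\section{Summary and Conclusion}
\label{sec:conclusion}

This paper reproves the two guarantees behind EZPQ by elementary means.
First, SVD is the optimal rotation because a weighted sum of variances with distinct weights is stationary only at an eigenbasis (Theorem~\ref{thm:svd}).
Second, the packing loss is of second order because a share of $t$ bits costs at most $\lambda(4^t-1)$ and the shares sum to zero (Theorem~\ref{thm:packing}).
Since $\lb\le\opt$, the factor in~\eqref{eq:main} bounds the EZ cost of EZPQ against every rotation and every segmentation, at every bit budget.

\appendix
\section{Tightness of the Packing Bound}
\label{app:tight}

This appendix is not needed for the proofs above.
It shows that, for each $C$, no constant smaller than $\kappa(C/2)$ is valid in~\eqref{eq:main} for all admissible $\varphi$.
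We take $\varphi(\beta)=\beta$, which satisfies both~\eqref{eq:phi} and the assumptions of LPI.

\paragraph{The first inequality:}
Suppose that $0<b_j<C$ for all $j\in[d]$.
By~\eqref{eq:slopes}, every $D_j(b_j)$ equals $\lambda$, so $\lb=\lambda d'$.
The rates $b_j-t_j$ give all coordinates of $g$ the same distortion $\lambda\,4^{\delta_g/d_g}$.
The product of the distortions in $g$ is the same for every allocation of $C$ bits, so these rates are optimal in~\eqref{eq:ez} by the AM-GM inequality.
Hence the first inequality in~\eqref{eq:main} is an equality.

\paragraph{The constant:}
We use an instance from Section~4.3.2 of LPI.
Take $d=m+1$ equal variances, so that $b_j=mC/(m+1)$, and pack them as one pair and $m-1$ singletons.
Any two loads differ by at most one item, so the packing is locally optimal.
The shares are $t=\frac{(m-1)C}{2(m+1)}$ in the pair and $\tau=-\frac{C}{m+1}$ in the singletons.
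By the previous paragraph,
\[
\frac{d'\,(\alg/\lb-1)}{\sum_g\delta_g^2/d_g}
\;=\;
\frac{2\kappa(t)\,t^2+(m-1)\,\kappa(\tau)\,\tau^2}{2t^2+(m-1)\,\tau^2}.
\]
As $m\to\infty$, we have $t\to C/2$ and $(m-1)\tau^2\to0$, so this ratio tends to $\kappa(C/2)$.
For $C=8$ the best constant is therefore $\kappa(4)\approx15.59$.
A particular $\varphi$, such as the spline fitted by LPI, may admit a smaller one.

\end{document}
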